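# Sharp Thresholds for the Bayes Optimality of Mixup in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixup gives interpolated labels to interpolated inputs, and these labels can contradict the true ones wherever a segment between two data points crosses another class. We show that in high dimensions such crossings are guaranteed to be harmless exactly when the parameter of the $\mathrm{Beta}(\alpha,\alpha)$ mixing distribution is below a universal threshold. Suppose the data contains a $d$-dimensional cluster, the rest of the data is arbitrary, and the labels are stable under slight mixing. Then the Mixup-optimal classifier is asymptotically Bayes optimal on the cluster if the cluster is log-concave and $\alpha<1/4$, or if it is smooth (for example Gaussian) and $\alpha<1/2$. Both thresholds are sharp: above them, Mixup can misclassify almost all of a class in a noiseless problem. Below them, the worst-case excess errors are $d^{-(1-4\alpha)/(4+4\alpha)}$ and $d^{-(1-2\alpha)/4}$, up to logarithmic factors. The same thresholds govern size-penalized neural networks that minimize the Mixup loss on polynomially many samples, even if these networks cannot represent the Mixup-optimal classifier.

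## 1 Introduction

Mixup (Zhang et al., 2018) replaces each training example by a random convex combination of two examples and of their labels. The resulting loss is biased. Its minimizer differs from the Bayes classifier even with infinite data, because a mixed point can land on real data that has a different label. Guo et al. (2019) call this *manifold intrusion*.

Chidambaram et al. (2022) asked which properties of the data decide whether Mixup still classifies the original points correctly. They derived the Mixup-optimal classifier, showed that its continuous approximations can fail on three collinear points, and proved that it is correct and continuous on finite datasets without such collinearity. This leaves open the case that matters for generalization. When classes are continuous distributions, segments between data points routinely cross other classes, and the question is whether these crossings outweigh the correct signal.

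We answer this question for high-dimensional clusters. Most of a $d$-dimensional cluster lies in a thin shell, and a mixing segment can spend only about a $d^{-1/4}$ fraction of its length there. The correct signal comes from mixtures so close to an endpoint that they still look like real data. Their mass is about $d^{-\alpha/2}$ for a smooth cluster, and can be as small as $d^{-\alpha}$ for a log-concave one. Comparing these quantities gives the thresholds $1/2$ and $1/4$.

**Main Contributions and Related Work.** The table summarizes our results for stable labels, omitting logarithmic factors.

| Data | Bayes optimality guaranteed as $d\to\infty$ | Worst-case excess error on the cluster |
|---|---|---|
| A log-concave cluster and arbitrary other data | if and only if $\alpha<1/4$ | $d^{-(1-4\alpha)/(4+4\alpha)}$ |
| A smooth cluster and arbitrary other data | if and only if $\alpha<1/2$ | $d^{-(1-2\alpha)/4}$ |
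| A single smooth cluster | for every $\alpha$ | at most $d^{-1/2}$ |

Section 2 proves the first two rows, with no condition on collinearity, means or covariances. In particular, for $\alpha<1/4$ Mixup is asymptotically Bayes optimal on every finite mixture of high-dimensional log-concave distributions with stable labels. Section 3 extends the thresholds to networks trained on finite samples and proves the third row.

Intrusion has also been studied by Baena et al. (2022), who reduce it by mixing locally, and by Liu et al. (2023), who bound the induced label noise from below. Carratino et al. (2022) and Zhang et al. (2021) analyze Mixup as a regularizer. The closest positive result is that of Oh and Yun (2023): for two Gaussian classes with a shared covariance, the best *linear* Mixup classifier has the Bayes direction. Zhang et al. (2022) study the calibration of linear models on Gaussian data, and Chidambaram and Ge (2024) bound the calibration error of a variant that mixes $d+1$ points. We treat the original loss, with fixed $\alpha$ and nonlinear classifiers.

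Several of our ingredients are known. That interpolation shrinks norms in high dimensions was observed by Blagus and Lusa (2013) and White (2016). Elboim and Klartag (2023) used thin shells to bound the lengths of lines in sets of large measure, where the exponent $1/4$ also appears. Our argument for networks adapts the loss-improvement argument of Błasiok et al. (2024) for multicalibration.

## 2 Mixup and Bayes Optimality

We first introduce a tool for determining the Mixup-optimal classifier on real data. We then use it to obtain two failure cases, sufficient conditions that match them, and the worst-case rates.

### 2.1 Setup

We consider $k$-class classification with inputs $X\sim\mathbb P_X$ in $\mathbb R^n$. A *classifier* is a measurable map $g$ from $\mathbb R^n$ to the probability simplex $\Delta_k$, and it predicts $\arg\max_i g^i(x)$. Labels $Y\in\{e_1,\dots,e_k\}$ satisfy $\mathbb E[Y\mid X]=\eta(X)$, where $\eta$ is the Bayes classifier. On any input distribution $\mu$, the classification error of $g$ exceeds that of $\eta$ by at most $\mathbb E_\mu\|g-\eta\|_1$. We write $|x|$ for the Euclidean norm.

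**Mixup.** Let $X,X'\sim\mathbb P_X$ and $\lambda\sim\mathrm{Beta}(\alpha,\alpha)$ be independent. By symmetry we may use the weight $T=\min(\lambda,1-\lambda)$. Its density $f$ satisfies $ct^{\alpha-1}\le f(t)\le Ct^{\alpha-1}$ on $(0,1/2]$, which is the only property of it that we use. Define

$$Z_t=(1-t)X+tX',\qquad Z=Z_T,\qquad \bar Y=(1-T)\eta(X)+T\eta(X').$$

The Mixup loss is $J_{mix}(g)=-\mathbb E\langle\bar Y,\log g(Z)\rangle$. We denote the law of $Z$ by $\nu$.

Our only assumption on labels is that slight mixing changes them slightly.

**Assumption 2.1 ($L$-stable labels).** For some $L\ge1$, there is a measurable $\ell\ge0$ with $\mathbb E\,\ell(X,X')\le L$ such that, almost surely,

$$\|\eta(Z_t)-\eta(X)\|_1\le\ell(X,X')\,(t+1/n)\qquad\text{for all }t\in[0,1/2].$$

This allows noisy labels and labels without a margin. For example, let $a_1,\dots,a_J$ be affine functions with $\mathbb E|a_j(X)|\le1$. Any $\eta$ that is $1$-Lipschitz in these features, in $\ell_1$, is $2J$-stable. If each $a_j(X)$ has density at most $M$, then any function of their signs is $O(JM\log n)$-stable. Indeed, a sign change before time $t$ forces $|a_j(X)|\le2t|a_j(X')|$, which has probability at most $4Mt$.

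**Definition 2.2 (Clusters).** A *$d$-dimensional cluster* is the law $\mu$ of an injective affine image in $\mathbb R^n$ of a random vector $\xi$ of one of the following types.

- *Log-concave:* $\xi\in\mathbb R^d$ has a log-concave density, mean zero and identity covariance.
- *Smooth, with parameter $\kappa\ge1$:* $\xi=(\xi',\xi'')\in\mathbb R^d\times\mathbb R^{d'}$, where $0\le d'\le d$, has a density $e^{-V}$ with $V\in C^2$ and $\nabla^2V\preceq\kappa I$. Moreover, for all $r\ge1$,
$$\mathbb P\Big(\big||\xi'|^2-d\big|>\kappa r\sqrt d\ \text{ or }\ |\xi''|^2>\kappa(d+r)\Big)\le e^{-r}.$$

The data *contains $\mu$ with weight $w$* if $\mathbb P_X\ge w\mu$.

Every log-concave distribution with $d$-dimensional support is a cluster of the first type. Smooth clusters include all Gaussians. They also include $U+G$, where $G$ is standard Gaussian noise and $U$ is independent with an *arbitrary* distribution on either

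- a sphere of radius $R\sqrt d$ in $\mathbb R^d$, or
- a ball of radius $R\sqrt d$ in the last $d'$ coordinates of $\mathbb R^{d+d'}$.

In both cases $\kappa=O(1+R^2)$ after rescaling, by Gaussian concentration and because adding $G$ gives $\nabla^2V\preceq I$. A cluster may contain any number of classes.

Throughout, $c$ and $C$ are positive constants depending only on $\alpha$ and $\kappa$ unless stated otherwise, and $d$ is sufficiently large.

**Relation to Prior Work.** Chidambaram et al. (2022) take the classes to be disjoint compact sets. If these are at distance $\gamma$ and their union has diameter $D$, the nearest-class rule is $(4D/\gamma)$-stable. Assumption 2.1 places no restriction on which classes a segment crosses.

### 2.2 The Mixup-optimal Classifier on Real Data

The minimizer of $J_{mix}$ over all classifiers is

$$h(z)=\mathbb E[\bar Y\mid Z=z].$$

It is unique $\nu$-almost everywhere, and our results hold for every version of it. By the differentiation theorem, it agrees $\nu$-almost everywhere with the limit in Lemma 2.3 of Chidambaram et al. (2022).

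The difficulty is that $h$ is fitted under $\nu$ but evaluated on real data, which in high dimensions occupies a set of vanishing $\nu$-measure. We therefore isolate such a set and compare two masses on it.

**Definition 2.3 (Filter).** Let $\rho$ be a probability measure and $\psi$ a classifier. A Borel set $S$ is an *$(\epsilon,K,B)$-filter for $(\rho,\psi)$* if

- **(F1)** $\rho(A)\le\epsilon+K\,\nu(A\cap S)$ for every Borel set $A$;
- **(F2)** $\mathbb E\big[\|\bar Y-\psi(Z)\|_1\,1_S(Z)\big]\le B$.

The first condition says that mixed points in $S$ cover $\rho$. The second bounds the disagreement between their labels and $\psi$.

**Lemma 2.4.** If such a filter exists, then $\mathbb E_\rho\|h-\psi\|_1\le2\epsilon+KB$.

**Proof Sketch.** Use (F1) to pass from $\rho$ to $\nu$, and then apply Jensen's inequality and (F2).

Taking $\psi=\eta$ proves that Mixup succeeds. Taking $\psi$ to be a wrong label proves that it fails.

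### 2.3 Two Mixup Failure Cases

**Definition 2.5.** For $w\in(0,1/2]$, let $\mathbb P_X=w\mu+(1-w)\sigma$ on $\mathbb R^d$. Assign class 1 if $|x|^2\le bd$ and class 2 otherwise. We consider two problems of this form.

- $\mathcal G_v$, for $1<v\le2$: $\mu=\mathcal N(0,I)$, $\sigma=\mathcal N(0,vI)$ and $b=(1+v)/2$.
- $\mathcal E$: $\mu$ has independent $\mathrm{Exp}(1)$ coordinates, $\sigma$ has independent squared standard Gaussian coordinates, and $b=5/2$.

The cluster $\mu$ is smooth in $\mathcal G_v$ and log-concave in $\mathcal E$. The labels are noiseless and $O(1)$-stable, and they identify the component with probability $1-O(1/d)$. Let $\mathrm{err}_\mu(g)$ be the fraction of $\mu$ that $g$ misclassifies.

**Theorem 2.6.** Let $\alpha_*=1/4$ for $\mathcal E$ and $\alpha_*=1/2$ for $\mathcal G_2$.

1. If $\alpha>\alpha_*$, then $\mathrm{err}_\mu(h)\to1$ as $d\to\infty$, for every fixed $w$.
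2. If $\alpha=\alpha_*$, then for every $\delta>0$ there is a fixed $w>0$ with $\liminf_d\mathrm{err}_\mu(h)\ge1-\delta$.

**Proof Sketch.** In both problems, the midpoint of two samples from $\sigma$ has law exactly $\mu$. Moving the weight away from $1/2$ changes this law only at second order, so class 2 mixtures of mass about $d^{-1/4}$ look like samples from $\mu$. A real sample from $\mu$ stops looking like one after very little mixing. In $\mathcal G_2$, its norm is too small once $t\gg d^{-1/2}$. In $\mathcal E$, its smallest coordinate is too large once $t\gg1/d$.

With $w=1/2$ and $\alpha>\alpha_*$, Mixup is therefore asymptotically no better than guessing, although the Bayes error is zero.

### 2.4 Sufficient Conditions for Bayes Optimality

We now show that these failure cases are the worst possible. The first step limits intrusion, and it needs no assumption on the data being mixed.

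**Lemma 2.7.** For every $d$-dimensional cluster $\mu$ and every distribution $\mathbb P_X$, there is a set $S$ with $\mu(S)\ge1-2/d$ such that, with probability at least $1-1/d$, the set $\{t\in[0,1]:Z_t\in S\}$ has Lebesgue measure at most $Cd^{-1/4}\log d$.

**Proof Sketch.** The squared norm is strongly convex along a long segment, so the segment crosses a thin shell quickly. Short segments can be common only near at most $d$ locations. We remove balls around these locations, which costs almost none of the cluster.

The second step shows that a cluster is covered by its own mixtures.

**Lemma 2.8.** Suppose the data contains a $d$-dimensional cluster $\mu$ with weight $w$. For every Borel set $A$ and every $\epsilon\in(0,1)$,

$$\mu(A)\le\begin{cases}\epsilon+Cw^{-2}(d/\epsilon)^\alpha\,\nu(A)&\text{if $\mu$ is log-concave,}\\ C/d+Cw^{-2}(\sqrt d\log d)^\alpha\,\nu(A)&\text{if $\mu$ is smooth.}\end{cases}$$

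**Proof Sketch.** For a log-concave cluster, mixing with weight $t$ costs at most $2td$ in relative entropy. For a smooth cluster, it lowers the density at a typical point by at most a constant factor while $t\le1/(2\sqrt d\log d)$.

These two lemmas give our main result. Define

$$\beta=\frac{1-4\alpha}{4+4\alpha}\ \text{ for log-concave clusters},\qquad\beta=\frac{1-2\alpha}{4}\ \text{ for smooth clusters}.$$

**Theorem 2.9.** Let $\mathbb P_X$ be any distribution containing a $d$-dimensional cluster $\mu$ with weight $w$, and let the labels be $L$-stable. If $\mu$ is log-concave and $\alpha<1/4$, or $\mu$ is smooth and $\alpha<1/2$, then

$$\mathbb E_\mu\|h-\eta\|_1\le C\,L\,w^{-2}\,d^{-\beta}\log^2d.$$

**Proof Sketch.** The set in Lemma 2.7 is a filter for $(\mu,\eta)$. Lemma 2.8 gives (F1). For (F2), a mixture with weight $t$ has label error of order $Lt$, and the factor $t$ cancels the singularity of $f$ at zero.

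The theorem controls the predicted probabilities as well as the predicted class. Summing over clusters removes the dependence on their weights.

**Corollary 2.10.** Let $\mathbb P_X$ be any mixture of $m$ clusters of one type, each of dimension at least $d$. Under the same conditions on $\alpha$ and the labels,

$$\mathbb E\|h(X)-\eta(X)\|_1\le Cm\sqrt L\,d^{-\beta/2}\log d.$$

**Remark 2.11.** Concentration of the norm cannot be dropped from the definition of a smooth cluster. In $\mathcal G_2$, replace $\mu$ by the law of a mixture of two samples from $\sigma$ with weight uniform on $[0.4,0.5]$. This is a Gaussian scale mixture with variances in $[1,1.04]$, and $\mu\le C\nu$. Hence $\mathbb R^d$ is a $(0,C,2w+O(1/d))$-filter for $(\mu,e_2)$. For *every* $\alpha>0$, most of $\mu$ is then misclassified when $w$ is a small constant.

### 2.5 The Rate of Convergence to the Bayes Classifier

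Both exponents in Theorem 2.9 are optimal, even for the classification error.

**Theorem 2.12.** For either type of cluster and any $\alpha$ below its threshold, there are binary problems in $\mathbb R^d$ with noiseless $O(1)$-stable labels that contain such a cluster $\mu$ with weight $1/2$ and satisfy

$$\mathrm{err}_\mu(h)\ge\frac{d^{-\beta}}{8\log^3d}.$$

**Proof Sketch.** We modify $\sigma$ so that its midpoints concentrate on a fraction $\theta$ of the cluster. For the Gaussian, the correct signal on this fraction has mass about $\theta d^{-\alpha/2}$. For the exponential, we target points with a coordinate of size $\theta/d$. These tolerate even less mixing, so their signal has mass about $\theta(\theta/d)^\alpha$. Equating either mass with $d^{-1/4}$ gives $\theta=d^{-\beta}$.

## 3 Generalization from Samples and Larger Mixing Parameters

The classifier $h$ depends on the whole data distribution, and no small model need approximate it. We next show that this does not affect our conclusions. We then identify data on which $\alpha$ can exceed the thresholds.

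### 3.1 Neural Networks Trained with Mixup

A *network* is a feedforward sequence of units. Each unit applies the identity, ReLU, square or step function to an affine function of the input and earlier units. A network classifier $g$ has $k$ output units whose values always form a point of $\Delta_k$, and $|g|$ is its number of units. To keep the loss bounded, we predict with $\tilde g=(1-\zeta)g+(\zeta/k)\mathbf 1$, where $0<\zeta\le1/2$.

Given $N$ independent samples, the empirical Mixup loss is

$$\hat J_{mix}(g)=-\frac1{N^2}\sum_{i,j}\mathbb E_T\big\langle(1-T)Y_i+TY_j,\ \log g\big((1-T)X_i+TX_j\big)\big\rangle.$$

A *trained network* is any $g$ that minimizes $\hat J_{mix}(\tilde g)+\gamma|g|$ over network classifiers, up to an additive error $\gamma>0$.

**Theorem 3.1.** Let $S$ be an $(\epsilon,K,B)$-filter for $(\rho,\psi)$, and suppose $1_S$ and $\psi$ can be computed with $s$ units in total. Let $\gamma\le\zeta/(s+3k+1)$ and $N\ge(n/\gamma)^{C_0}$, where $C_0$ is an absolute constant. Then a trained network satisfies, in expectation over the sample,

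$$\mathbb E_\rho\|\tilde g-\psi\|_1^2\le4\epsilon+2K\big(B\log(k/\zeta)+4\zeta\big).$$

**Proof Sketch.** Replacing $g$ by $\psi$ on $S$ adds few units, so it cannot lower the loss by much. By (F2), it would lower the loss if $g$ were far from $\psi$ on $S$. The loss outside $S$ cancels, however poorly $g$ fits there.

All of our filters can be computed with $O(d)$ units, which gives the following.

**Corollary 3.2.** Suppose $\eta$ is a network classifier, and take $\zeta=d^{-1-\alpha}$. For suitable $N$ and $1/\gamma$ polynomial in $n$, $k$ and $|\eta|$, the following hold in expectation over the sample.

1. In the setting of Theorem 2.9, $\mathbb E_\mu\|\tilde g-\eta\|_1^2\le CLw^{-2}d^{-\beta}\log^2d\,\log(kd)$.
2. Part 1 of Theorem 2.6 and Theorem 2.12 hold with $\tilde g$ in place of $h$.

### 3.2 When Every Mixing Parameter Works

Our failure cases have two components with different norms. If all of the data lies in one smooth cluster, there is no threshold.

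**Theorem 3.3.** If $\mathbb P_X$ is a smooth $d$-dimensional cluster and the labels are $L$-stable, then for every fixed $\alpha>0$,

$$\mathbb E\|h(X)-\eta(X)\|_1\le CL\,d^{-1/2}(\log d)^{2+3\alpha}.$$

**Proof Sketch.** A long chord of a thin shell meets the shell only near its endpoints.

This covers arbitrary data on a sphere with added Gaussian noise, as described after Definition 2.2. It also covers the three-point example of Chidambaram et al. (2022), once the points are placed in a high-dimensional space and given isotropic Gaussian noise of any fixed variance. For large $\alpha$, however, an arbitrarily small fixed difference in variances restores the failure.

**Proposition 3.4.** Consider $\mathcal G_v$ with fixed $v\in(1,2)$. If $\alpha<1$, then $\mathrm{err}_\mu(h)\to0$ for every fixed $w$. For $\alpha\ge1$, the conclusions of Theorem 2.6 hold with $\alpha_*=1$.

**Proof Sketch.** The variance of a class 2 mixture now crosses 1 with nonzero slope. The intruding mass is of order $d^{-1/2}$, against a signal of order $d^{-\alpha/2}$.

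## 4 Conclusion

For stable labels, manifold intrusion cannot overturn a high-dimensional cluster when $\alpha$ is small enough, whatever the rest of the data looks like. We have determined exactly how small, along with the worst-case rates, and have shown that the same thresholds apply to networks trained on finite samples.

The guarantees are asymptotic and the worst-case rates are slow, so they are not numerical predictions for image benchmarks. The network results concern near-minimizers of a penalized loss and do not analyze gradient descent. Finally, the intruding component in $\mathcal E$ is not log-concave. When every component is log-concave, our results place the threshold between $1/4$ and $1/2$, and we leave its value open.

## 5 Ethics Statement

This work is theoretical. Its failure cases use correctly labeled data, so checking labels would not detect an attempt to induce them.

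## 6 Reproducibility Statement

Appendix A states the external results that we use. Appendices B and C contain complete proofs. No claim depends on experiments.

## A Review of Notation and Known Results

For a distribution $\mu$, let $\mu_t$ be the law of $(1-t)X+tX'$ with $X,X'\sim\mu$ independent. If $\mathbb P_X\ge w\mu$, then

$$\nu\ge w^2\int_0^{1/2}f(t)\,\mu_t\,dt.\tag{1}$$

**Divergences.** The squared Hellinger distance $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ is jointly convex and subadditive over products. It satisfies $H^2\le\mathrm{KL}\le\chi^2$ and

$$P(A)\le2Q(A)+2H^2(P,Q).\tag{2}$$

**Concentration** (Klartag, 2023, with Gromov and Milman, 1983). Let $\xi\in\mathbb R^d$ be log-concave with identity covariance, and let $F$ be $1$-Lipschitz. Then, with absolute constants,

$$\mathrm{Var}\,F(\xi)\le C\log d,\qquad\mathbb P\big(|F(\xi)-\mathbb EF(\xi)|\ge r\big)\le Ce^{-cr/\sqrt{\log d}}.\tag{3}$$

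**Uniform convergence.** Consider a family of sets with $p$ real parameters, whose membership test uses $u$ arithmetic operations and comparisons. Its VC dimension is $O(pu)$ (Goldberg and Jerrum, 1995). For a class of $[0,b]$-valued functions whose subgraphs have VC dimension $D$, the expected largest deviation of an $N$-sample average from its mean is $O(b\sqrt{D/N})$ (van der Vaart and Wellner, 1996).

## B Full Proofs for Section 2

### B.1 Proof of Lemma 2.4

Let $\phi$ be measurable with values in $[0,1]$. Applying (F1) to $\{\phi>u\}$ and integrating over $u\in[0,1]$ gives

$$\mathbb E_\rho\phi\le\epsilon+K\,\mathbb E_\nu[\phi1_S].\tag{4}$$

By conditional Jensen and (F2), $\mathbb E_\nu[\|h-\psi\|_11_S]\le B$. Take $\phi=\|h-\psi\|_1/2$. ∎

### B.2 Proofs of Theorems 2.6 and 2.12

We analyze versions of the two problems with an additional parameter $\theta\in[d^{-1/4},1]$, keeping $\mu$ and the labeling rule unchanged. In this subsection, constants may depend on $v$ and on a fixed $\epsilon\in(0,1)$, but not on $w$ or $\theta$.

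In every version, $|X|^2/d$ has variance $O(1/d)$ under each component. Its mean tends to a limit below $b$ under $\mu$ and above $b$ under $\sigma$. For $\mathcal E$ these limits are 2 and 3.

By Chebyshev's inequality, outside an event of probability $C/d$, both $X$ and $X'$ have norm at most $C\sqrt d$, carry the label of their component, and lie at distance at least $c\sqrt d$ from the decision boundary. The label of $Z_t$ is then constant for $t\le t_0$, where $t_0>0$ is a constant. Taking $\ell=2d$ on the exceptional event and $\ell=2/t_0$ elsewhere shows that the labels are $O(1)$-stable.

Given a set $S$, define

$$P_1(t)=\mathbb P_{X\sim\mu,\,X'\sim\mathbb P_X}(Z_t\in S),\qquad P_2(t)=\mathbb P_{X\sim\sigma,\,X'\sim\mu}(Z_t\in S).$$

Since $\|\bar Y-e_2\|_1=2\bar Y^1$, condition (F2) holds for $\psi=e_2$ with

$$B=\frac Cd+2w\int_0^{1/2}f(t)\big(P_1(t)+tP_2(t)\big)\,dt.\tag{5}$$

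We will verify (F1) with $\nu$ replaced by $\nu_\sigma=\frac14\int_0^{1/2}f(t)\sigma_t\,dt$. This suffices because $\nu_\sigma\le\nu$ by (1).

**Lemma B.1 (Gaussian filter).** Let $\Sigma=\mathrm{diag}(\theta^2,1,\dots,1)$, $\rho=\mathcal N(0,\Sigma)$ and $\sigma=\mathcal N(0,v\Sigma)$. There is an $(\epsilon,K,B)$-filter for $(\rho,e_2)$ with

$$K=\begin{cases}Cd^{1/4}&v=2,\\Cd^{1/2}&1<v<2,\end{cases}\qquad B=\frac Cd+Cw\theta\,d^{-\min(\alpha,1)/2}.$$

*Proof.* Let

$$S=\Big\{x:|x_1|\le r\theta,\ \Big|\sum_{i\ge2}x_i^2-(d-1)\Big|\le r\sqrt d\Big\}.$$

Chebyshev's inequality gives $\rho(S^c)\le3/r^2$. Choose the constant $r$ so that this is at most $\epsilon/2$.

*Condition (F1).* We have $\sigma_t=\mathcal N(0,u\Sigma)$ with $u=v((1-t)^2+t^2)\in[1/2,2]$. Hence

$$H^2(\sigma_t,\rho)\le\tfrac d2(u-1-\log u)\le d(u-1)^2.$$

If $v=2$, then $u-1=4(1/2-t)^2$, so $H^2\le\epsilon/4$ on an interval of length $cd^{-1/4}$. If $v<2$, then $u-1$ has a zero in $(0,1/2)$, so the same holds on an interval of length $cd^{-1/2}$. On either interval $f\ge c$. Applying (2) to $A\cap S$ and averaging over the interval proves (F1).

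*Condition (F2).* Given $t$ and the components of $X$ and $X'$, the coordinates of $Z_t$ are independent centered Gaussians. If the last $d-1$ have variance $u$, Chebyshev's inequality shows that the second constraint defining $S$ has probability at most

$$\frac{C}{1+d(u-1)^2}.\tag{6}$$

If $X\sim\mu$, then $u\le(1-t)^2+2t^2\le1-t/2$, and the first coordinate has standard deviation at least $1/2$. With $a=\min(\alpha,3/2)$, we obtain

$$\int_0^{1/2}fP_1\,dt\le C\theta\int_0^{1/2}\frac{t^{a-1}}{1+dt^2}\,dt\le C\theta d^{-a/2}.\tag{7}$$

If $X\sim\sigma$ and $X'\sim\mu$, the first coordinate has standard deviation at least $t$, so the first constraint has probability at most $C\theta/t$. Here $u=v(1-t)^2+t^2$ has derivative at most $1-v<0$, and it equals 1 at $t_1=(v-1)/(v+1)>0$. Therefore

$$\int_0^{1/2}tfP_2\,dt\le C\theta\int_0^{1/2}\frac{f(t)}{1+d(t-t_1)^2}\,dt\le C\theta d^{-1/2}.$$

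Substituting both bounds into (5) finishes the proof. ∎

For the exponential problem, let $\sigma$ have independent coordinates. Each is a squared standard Gaussian that is independently *shrunk*, meaning multiplied by $\theta/d$, with probability $q$. We use two settings.

- **(I)** $q=0$, $\theta=1$ and $\rho=\mu$.
- **(II)** $q=1/(\sqrt d\log d)$, and $\rho$ is the law of a sample from $\mu$ with one uniformly chosen coordinate shrunk.

**Lemma B.2 (Exponential filter).** Let $a=\min(\alpha,1/3)$. There is an $(\epsilon,K,B)$-filter for $(\rho,e_2)$ with

$$K=\begin{cases}Cd^{1/4}&\text{in (I)},\\Cd^{1/4}\log^2d&\text{in (II)},\end{cases}\qquad B=\frac Cd+Cw\theta(\theta/d)^a.$$

*Proof.* Let $r=\log(2/\epsilon)$, $u=r\theta/d$ and $S=\{x:\min_ix_i\le u\}$. In both settings $\rho(S^c)\le e^{-r}=\epsilon/2$.

*Condition (F2).* All coordinates are nonnegative. A coordinate of $\mu$ is at most $y$ with probability at most $y$. A coordinate of either component is at most $y$ with probability at most $\min(1,\sqrt y)+q$. For a coordinate of $Z_t$ to be at most $u$, we need $X_i\le2u$ and $X_i'\le u/t$. A union bound gives

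$$P_1(t)\le2du\big(\min(1,\sqrt{u/t})+q\big),\qquad tP_2(t)\le du\big(\sqrt{2u}+q\big).$$

Since $a<1/2$, we have $\int_0^{1/2}t^{a-1}\min(1,\sqrt{u/t})\,dt\le Cu^a$. Also $q\le d^{-5/12}\le(\theta/d)^a$. The stated $B$ now follows from (5).

*Condition (F1).* Write $t=1/2-s$ with $0\le s\le1/4$. In polar coordinates, two independent squared Gaussians are $2E\cos^2\Theta$ and $2E\sin^2\Theta$, where $E\sim\mathrm{Exp}(1)$ and $\Theta$ is an independent uniform angle. A coordinate of $\sigma_t$ is therefore $RE$, where

$$R=(1+2s)\,m\cos^2\Theta+(1-2s)\,m'\sin^2\Theta\in(0,3/2]$$

and $m,m'\in\{1,\theta/d\}$ record which endpoints were shrunk. If $R'$ is an independent copy of $R$, direct integration gives

$$1+\chi^2(RE\,\|\,E)=\mathbb E\frac1{R+R'-RR'}=\mathbb E\frac1{1-(R-1)(R'-1)}.$$

We apply this identity conditionally on $m,m'$ in two cases.

If neither endpoint was shrunk, then $R-1=2s\cos2\Theta$ is symmetric. The right side is then at most $1/(1-16s^4)$, so $\chi^2\le Cs^4$.

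If exactly one was shrunk, say $m'=\theta/d$, then $R\ge(\cos^2\Theta+\theta/d)/4$. The other case is the same with sine in place of cosine. Since $RR'\le\frac34(R+R')$,

$$\chi^2\le16\,\mathbb E\frac1{\cos^2\Theta+\cos^2\Theta'+\theta/d}\le C\log(d/\theta)\le C\log d.$$

In setting (I), only the first case occurs, so $H^2(\sigma_t,\rho)\le Cds^4$. Applying (2) to $A\cap S$ and averaging over $s\le cd^{-1/4}$ proves (F1).

In setting (II), let $F$ be the event that exactly one coordinate is shrunk in both endpoints. Then

$$\mathbb P(F)=dq^2(1-q^2)^{d-1}\ge\frac1{2\log^2d}.$$

Given $F$, the index of that coordinate is uniform. Given also the index, the coordinates are independent.

The chosen coordinate has $\chi^2$-divergence at most $Cs^4$ from $(\theta/d)E$. Every other coordinate is a mixture of the two cases above, with weight at most $2q$ on the second. Because $\chi^2$ is a squared norm of the difference of densities, its divergence from $E$ is at most $Cs^4+Cq^2\log d$. Subadditivity and convexity now give

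$$H^2\big(\sigma_t(\cdot\mid F),\rho\big)\le Cds^4+\frac C{\log d}.$$

For $s\le cd^{-1/4}$ and large $d$, inequality (2) yields $\rho(A\cap S)\le\epsilon/2+4\log^2d\;\sigma_t(A\cap S)$. Averaging over $s$ proves (F1). ∎

A classifier that does not predict class 2 at $x$ has $\|g(x)-e_2\|_1\ge1$. In all of these constructions, a sample from $\rho$ is in class 1 with probability $1-O(1/d)$, since shrinking a coordinate only lowers the norm. Lemma 2.4 therefore gives

$$\mathrm{err}_\rho(h)\ge1-2\epsilon-KB-C/d.\tag{8}$$

*Proof of Theorem 2.6.* Use Lemma B.1 with $v=2$ and $\theta=1$, or Lemma B.2 in setting (I). Then $\rho=\mu$ and $KB\le o(1)+Cwd^{-\delta_0}$, where

$$\delta_0=\tfrac12\min(\alpha,1)-\tfrac14\ \text{ for }\mathcal G_2,\qquad\delta_0=\min(\alpha,\tfrac13)-\tfrac14\ \text{ for }\mathcal E.$$

If $\alpha>\alpha_*$, then $\delta_0>0$, and part 1 follows from (8) because $\epsilon$ is arbitrary. If $\alpha=\alpha_*$, then $\delta_0=0$. Part 2 follows by taking $\epsilon=\delta/4$ and then $w$ small. ∎

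*Proof of Theorem 2.12.* Take $w=1/2$, $\epsilon=1/16$ and $\theta=d^{-\beta}/\log^3d$. This $\theta$ is admissible for large $d$ because $\beta<1/4$. Lemma B.1 with $v=2$, and Lemma B.2 in setting (II), give respectively

$$KB\le Cd^{-3/4}+\frac C{\log^3d},\qquad KB\le Cd^{-3/4}\log^2d+\frac C{(\log d)^{1+3\alpha}}.\tag{9}$$

By (8), $\mathrm{err}_\rho(h)\ge1/2$ for large $d$.

It remains to pass from $\rho$ to $\mu$. In the Gaussian case $d\rho/d\mu\le1/\theta$. In the exponential case,

$$\frac{d\rho}{d\mu}(x)=\frac1\theta\sum_ie^{-x_i(d/\theta-1)},\qquad\text{so}\qquad\mathbb E_\rho\frac{d\rho}{d\mu}\le\frac1\theta\Big(1+(d-1)\frac\theta d\Big)\le\frac2\theta.$$

In both cases, Cauchy–Schwarz gives

$$\mu(A)\ge\tfrac\theta2\,\rho(A)^2\qquad\text{for all }A.\tag{10}$$

Hence $\mathrm{err}_\mu(h)\ge\theta/8$. ∎

### B.3 Proof of Lemma 2.7

Let $\Lambda:\mathbb R^n\to\mathbb R^d$ be an affine map that recovers $\xi$ from a sample of a log-concave cluster, or $\xi'$ from a sample of a smooth one.

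**Lemma B.3.** There are $\Gamma=C\sqrt d\log^2d$ and $r_0=c\sqrt d$ such that, for every $u\in\mathbb R^d$,

$$\mu\big(\big||\Lambda x|^2-d\big|>\Gamma\big)\le d^{-2-\alpha},\qquad\mu\big(|\Lambda x-u|\le3r_0\big)\le d^{-2-\alpha}.$$

*Proof.* In the log-concave case, apply (3) to $F(\xi)=|\xi-u|$. Since $\mathbb EF^2=d+|u|^2$, we have $\mathbb EF\ge\sqrt{d-C\log d}$. This gives the second bound with $3r_0=\sqrt d/2$. For $u=0$ we also have $\mathbb EF\le\sqrt d$, and taking $r=\log^2d$ gives the first bound.

In the smooth case, the first bound follows from Definition 2.2 with $r=\log^2d$. The conditional density $e^{-V_1}$ of $\xi'$ given $\xi''$ satisfies $\nabla^2V_1\preceq\kappa I$, so for every $x$,

$$1\ge e^{-V_1(x)}\int e^{-\langle\nabla V_1(x),y\rangle-\kappa|y|^2/2}\,dy\ge e^{-V_1(x)}(2\pi/\kappa)^{d/2}.$$

A ball of radius $a\sqrt d$ has volume at most $(2\pi ea^2)^{d/2}$, and thus probability at most $(e\kappa a^2)^{d/2}$. Taking $a$ small proves the second bound. ∎

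Now let $U=\Lambda X$ and $U'=\Lambda X'$, where $X,X'\sim\mathbb P_X$. Call $u$ *heavy* if $\mathbb P(|U-u|\le r_0)\ge1/d$. Choose a maximal family of heavy points $u_1,\dots,u_M$ with pairwise distances greater than $2r_0$. Their balls of radius $r_0$ are disjoint, so $M\le d$. Define

$$S=\big\{x:\big||\Lambda x|^2-d\big|\le\Gamma\ \text{ and }\ |\Lambda x-u_j|>3r_0\text{ for all }j\big\}.$$

Lemma B.3 gives $\mu(S^c)\le2/d$. Since $\Lambda Z_t=(1-t)U+tU'$, there are three cases.

1. *$|U-U'|>r_0$.* Then $|\Lambda Z_t|^2$ is a quadratic in $t$ with leading coefficient at least $r_0^2$. It lies in an interval of length $2\Gamma$ for a set of $t$ of measure at most $2\sqrt{2\Gamma}/r_0\le Cd^{-1/4}\log d$.
2. *$|U-U'|\le r_0$ and $U$ is heavy.* By maximality, $U$ is within $2r_0$ of some $u_j$. The whole segment is within $3r_0$ of $u_j$, so it misses $S$.
3. *$|U-U'|\le r_0$ and $U$ is not heavy.* Conditioning on $U$ shows that this case has probability at most $1/d$. ∎

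### B.4 Proof of Lemma 2.8

Mixing commutes with affine maps, so we may compare $\mu_t$ and $\mu$ in the coordinates of $\xi$. Write its density as $e^{-V}$, and let $\xi_t\sim\mu_t$. By (1) and $\int_0^\tau f\ge c\tau^\alpha$, any bound $\mu(A)\le\epsilon+C\mu_t(A)$ that holds for all $t\le\tau$ implies

$$\mu(A)\le\epsilon+Cw^{-2}\tau^{-\alpha}\nu(A).\tag{11}$$

*Log-concave clusters.* Let $\mathrm{Ent}$ denote differential entropy. As in Cover and Zhang (1994), convexity gives $\mathbb EV(\xi_t)\le\mathbb EV(\xi)=\mathrm{Ent}(\xi)$. Adding an independent vector cannot lower entropy, so $\mathrm{Ent}(\xi_t)\ge\mathrm{Ent}(\xi)+d\log(1-t)$. Therefore

$$\mathrm{KL}(\mu_t\,\|\,\mu)=\mathbb EV(\xi_t)-\mathrm{Ent}(\xi_t)\le2td.$$

By (2), $\mu(A)\le4td+2\mu_t(A)$. Apply (11) with $\tau=\epsilon/(4d)$.

*Smooth clusters.* Let $D=d+d'\le2d$. The ball $\mathcal B=\{|x|^2\le(2+2\kappa)d\}$ has probability at least $1-1/d$. For $y\in\mathcal B$ and $|s|\le1/2$, define

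$$p_{s,y}(x)=(1+s)^De^{-V(x+s(x-y))},\qquad W_y(x)=\langle\nabla V(x),x-y\rangle-D.$$

Each $p_{s,y}$ is a probability density. The Hessian bound and $\log(1+s)\ge s-s^2$ give

$$p_{s,y}(x)\ge e^{-V(x)}\exp\big(-sW_y(x)-Cds^2\big)\qquad\text{for }x\in\mathcal B.\tag{12}$$

Integrating (12) with $s=-d^{-1/2}$ shows that $\mathbb E[e^{W_y(\xi)/\sqrt d}1_{\mathcal B}(\xi)]\le C$. By Markov's inequality, the set

$$G_y=\{x\in\mathcal B:W_y(x)\le\sqrt d\log d\}$$

has probability at least $1-C/d$.

Let $t\le\tau=1/(2\sqrt d\log d)$ and $s=t/(1-t)$. Then $p_{s,y}$ is the density of $(1-t)\xi+ty$, and (12) gives $p_{s,y}\ge ce^{-V}$ on $G_y$. Thus

$$\mu(A)\le C/d+C\,\mathbb P\big((1-t)\xi+ty\in A\big).$$

Integrating over $y\in\mathcal B$ gives $\mu(A)\le C/d+C\mu_t(A)$, and (11) applies. ∎

### B.5 Proofs of Theorem 2.9 and Corollary 2.10

Take $S$ from Lemma 2.7. Assumption 2.1 gives

$$\|\bar Y-\eta(Z)\|_1\le2T+\ell(X,X')(T+1/d).\tag{13}$$

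The exceptional pairs in Lemma 2.7 contribute at most $2/d$ to (F2). For every other pair we integrate (13) over $T$, which is independent of the pair. Since $tf(t)\le C$,

$$\mathbb E\big[\|\bar Y-\eta(Z)\|_11_S(Z)\big]\le\frac{2+L}d+C(2+L)d^{-1/4}\log d.$$

So (F2) holds with $B=CLd^{-1/4}\log d$. Applying Lemma 2.8 to $A\cap S$, and adding $\mu(S^c)\le2/d$, gives (F1) with

$$(\epsilon,K)=\begin{cases}\big(d^{-\beta}+2/d,\ Cw^{-2}d^{\alpha(1+\beta)}\big)&\text{for log-concave }\mu,\\\big(C/d,\ Cw^{-2}(\sqrt d\log d)^\alpha\big)&\text{for smooth }\mu.\end{cases}$$

In the first case $\alpha(1+\beta)-1/4=-\beta$, and in the second $\alpha/2-1/4=-\beta$. Lemma 2.4 now proves the theorem.

For the corollary, let $x=CLd^{-\beta}\log^2d$, which is decreasing for large $d$. A cluster of weight $w$ contributes at most $w\min(2,x/w^2)\le\sqrt{2x}$. Sum over the $m$ clusters. ∎

## C Full Proofs for Section 3

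### C.1 Proofs of Theorem 3.1 and Corollary 3.2

Let $b=\log(k/\zeta)$, which bounds the loss of every $\tilde g$. Let $g$ be the trained network, and put $g_1=g+1_S(\psi-g)$. A product can be computed with two square units, so $|g_1|\le|g|+s+3k$.

Comparing $g$ with the constant uniform classifier gives $|g|\le k+1+(\log k)/\gamma$. Hence both $g$ and $g_1$ have at most $M$ units, for a deterministic $M$ polynomial in $1/\gamma$.

*Uniform convergence.* Let $D_N$ be the supremum of $|\hat J_{mix}(\tilde g_0)-J_{mix}(\tilde g_0)|$ over network classifiers $g_0$ with at most $M$ units. Such networks are specified by $O(M(M+n))$ parameters, including the choices of activations and outputs, and are evaluated with as many operations. The subgraphs of each output coordinate thus have VC dimension $O(M^2(M+n)^2)$. The same holds for $(z,y)\mapsto-y^i\log\tilde g_0^i(z)$, since comparing this function with a threshold amounts to comparing $g_0^i(z)$ with one.

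Removing the diagonal terms from $\hat J_{mix}$ and renormalizing changes it by at most $b/N$. Following Hoeffding (1963), the result is an average, over permutations, of averages over $\lfloor N/2\rfloor$ independent pairs. Jensen's inequality moves the permutation average and the expectations over mixing weights outside the supremum. Therefore

$$\mathbb ED_N\le\frac{CkbM(M+n)}{\sqrt N}\le\frac\zeta2$$

when $C_0$ is large enough. Near-optimality of $g$ gives

$$J_{mix}(\tilde g)-J_{mix}(\tilde g_1)\le\gamma(s+3k+1)+2D_N\le\zeta+2D_N.\tag{14}$$

*The effect of the replacement.* The two classifiers agree outside $S$, so

$$J_{mix}(\tilde g)-J_{mix}(\tilde g_1)=\mathbb E\big[1_S(Z)\langle\bar Y,\log\tilde\psi(Z)-\log\tilde g(Z)\rangle\big].$$

Every coordinate of the difference of logarithms lies in $[-b,b]$. By (F2), replacing $\bar Y$ with $\psi(Z)$ changes the right side by at most $bB$. Since $\tilde\psi\ge(1-\zeta)\psi$, Pinsker's inequality gives

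$$\langle\psi,\log\tilde\psi-\log\tilde g\rangle\ge\mathrm{KL}(\psi\,\|\,\tilde g)+\log(1-\zeta)\ge\tfrac12\|\psi-\tilde g\|_1^2-2\zeta.$$

Combining this with (14) shows that $\mathbb E_\nu[\|\tilde g-\psi\|_1^21_S]\le2(bB+4\zeta)$ in expectation over the sample. Theorem 3.1 follows from (4) with $\phi=\|\tilde g-\psi\|_1^2/4$. ∎

*Proof of Corollary 3.2.* The set in Lemma 2.7 needs $d$ square units for $|\Lambda x|^2$ and $O(d)$ step units, because $|\Lambda x-u_j|^2-|\Lambda x|^2$ is affine in $x$. The sets in Lemmas B.1 and B.2 also need $O(d)$ units. Theorem 3.1 therefore applies with polynomial $1/\gamma$ and $N$.

Part 1 follows from the filters in Section B.5, for which $\zeta\le B$.

For part 2, the filters in Section B.2 satisfy $KB\log d\to0$. This holds above the thresholds because $\delta_0>0$, and below them by (9). Also $K\zeta\to0$. The argument for (8) then gives $\mathbb E\,\mathrm{err}_\rho(\tilde g)\ge1-4\epsilon-o(1)$. Above the thresholds, $\rho=\mu$ and $\epsilon$ is arbitrary. Below them, take $\epsilon=1/16$ and apply (10) with Jensen's inequality. ∎

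### C.2 Proof of Theorem 3.3

Let $S=\{x:||\Lambda x|^2-d|\le\Gamma\}$. By Lemma B.3, with probability at least $1-3d^{-2-\alpha}$, both endpoints lie in $S$ and $|U-U'|\ge r_0$. On this event, for $t\le1/2$,

$$|\Lambda Z_t|^2=(1-t)|U|^2+t|U'|^2-t(1-t)|U-U'|^2\le d+\Gamma-\frac{tr_0^2}2.$$

So $Z_t\in S$ requires $t\le t_0=4\Gamma/r_0^2=Cd^{-1/2}\log^2d$. By (13), condition (F2) holds for $\psi=\eta$ with

$$B=6d^{-2-\alpha}+\int_0^{t_0}f(t)\big(2t+L(t+1/d)\big)\,dt\le CLt_0^{1+\alpha}.$$

Lemma 2.8 gives (F1) with $\epsilon=C/d$ and $K=C(\sqrt d\log d)^\alpha$. Apply Lemma 2.4. ∎

### C.3 Proof of Proposition 3.4

Use the set $S$ of Lemma B.1 with $\theta=1$, so that $\rho=\mu$. Constants may depend on $v$ and $\epsilon$.

*The case $\alpha<1$.* We use $S$ as a filter for $(\mu,e_1)$. If $X\sim\sigma$, the coordinate variance $u$ of $Z_t$ is $v(1-t)^2+t^2$ or $v((1-t)^2+t^2)$. In each case $u-1$ has exactly one zero in $[0,1/2]$, and this zero is simple and interior. By (6), these pairs contribute at most $Cd^{-1/2}$ to (F2).

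If $X\sim\mu$, the label error is at most $2T$ outside an event of probability $C/d$. These pairs contribute at most $C/d+C\int_0^{1/2}(1+dt^2)^{-1}dt\le Cd^{-1/2}$. Lemma 2.8 gives $K=Cw^{-2}(\sqrt d\log d)^\alpha$, so $KB\to0$. Since $\epsilon$ is arbitrary, Lemma 2.4 shows that $\mathrm{err}_\mu(h)\to0$.

*The case $\alpha=1$.* Lemma B.1 gives $KB\le Cw+o(1)$, and (8) applies.

*The case $\alpha>1$.* Let $A=S\cap\{h^1\ge h^2\}$. Outside an event of probability $C/d$, the difference $\bar Y^2-\bar Y^1$ equals 1 when both endpoints come from $\sigma$. It is nonnegative when only $X$ does, because $T\le1/2$. It is always at least $-1$. Hence

$$0\ge\mathbb E\big[(\bar Y^2-\bar Y^1)1_A(Z)\big]\ge\nu_\sigma(A)-\int_0^{1/2}fP_1\,dt-\frac Cd.$$

By (7), $\nu_\sigma(A)\le Cd^{-\min(\alpha,3/2)/2}=o(d^{-1/2})$. Lemma B.1 established (F1) for $\nu_\sigma$ with $K=Cd^{1/2}$, so $\mu(h^1\ge h^2)\le\epsilon+o(1)$. Since $\epsilon$ is arbitrary, $\mathrm{err}_\mu(h)\to1$. ∎
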